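# A DESCENT LINE SEARCH FOR THE PRP METHOD WITHOUT TRIAL GRADIENTS OR A LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polak–Ribière–Polyak (PRP) direction need not be a descent direction. We ask what a line search that evaluates only function values must know about the objective in order to prevent this. Let $\psi\ge0$ be a known nondecreasing function, and consider the $C^1$ functions with $f(z)\ge f(x)+\nabla f(x)^T(z-x)-\psi(\|z-x\|)$. We prove that a deterministic search of this kind exists for this class if and only if $\liminf_{t\downarrow0}\psi(t)/t=0$. For $\psi(t)=o(t)$ we give an Armijo-type search under which the unmodified PRP method has sufficient descent and only stationary accumulation points. On convex functions it needs no problem constant. If a convex objective has a minimizer, the iterates converge to one, and the error in $f$ is $O(1/k)$ when the gradient is Lipschitz. In contrast, Armijo backtracking with a fixed constant produces an ascent direction on some strictly convex quadratic, however the initial steplength is computed from past data.

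**Keywords:** Unconstrained optimization, PRP method, Armijo-type line search, sufficient descent, semiconvex function, global convergence.

**AMS Subject Classification:** 90C30, 90C25, 65K05

## 1. Introduction

Nonlinear conjugate gradient methods are a standard tool for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ has a continuous gradient $g$. The PRP method [14, 15] takes steplengths $\alpha_k>0$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

with

$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{3}$$

Dai [3] showed that $d_k$ can point uphill even for a strongly convex function and a strong Wolfe search. Much work has therefore gone into enforcing the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2. \tag{4}$$

One may change the direction, as Zhang, Zhou and Li [19] do, or give up descent, as Zhou [20] does. For keeping both (3) and (4) with inexact steps, we know of two approaches.

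The first tests the next direction at the trial points. It is due to Grippo and Lucidi [9]; see also [4, 18]. It may need several gradients in one iteration.

The second uses a Lipschitz constant $L$ of $g$ to keep $g_{k+1}$ close to $g_k$. To avoid trial gradients, Nosratipour and Amini [13] backtrack from

$$s_k=\frac{1-c}{L}\,\frac{\|g_k\|^2}{\|d_k\|^2}, \tag{5}$$

and prove (4), $\|d_k\|\le(2-c)\|g_k\|$ and $g_k\to0$. Related steplengths appear in [5, 16, 17]. Since $L$ is rarely available, the experiments in [13] use an estimate formed from past gradients, which the proofs do not cover.

This raises the question of what one must know about $f$ in order to dispense with trial gradients. By a *function-value line search* we mean a deterministic procedure of the following kind. At iteration $k$ it has all data collected so far, including $g_0,\dots,g_k$. It evaluates $f$ at finitely many adaptively chosen points and returns $\alpha_k>0$. Only then is $g_{k+1}$ computed.

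Without $L$, values on the search line give no bound on $\|g_{k+1}-g_k\|$, however short the step. Nevertheless, we show that a one-sided bound suffices. For a nondecreasing $\psi:[0,\infty)\to[0,\infty)$, let $\mathcal F_\psi$ be the class of $f\in C^1(\mathbb R^n)$ such that

$$D(z,x):=f(z)-f(x)-g(x)^T(z-x)\ge-\psi(\|z-x\|)\quad\text{for all }x,z. \tag{6}$$

The choice $\psi=0$ gives the convex functions. The choice $\psi(t)=mt^2/2$ gives the $m$-weakly convex functions, which include all functions with an $m$-Lipschitz gradient. Our results are as follows.

1. A function-value line search guaranteeing PRP descent on $\mathcal F_\psi$ exists if and only if $\liminf_{t\downarrow0}\psi(t)/t=0$ (Theorems 2.1 and 4.1).
2. For $\psi(t)=o(t)$, an explicit search gives (4), and all accumulation points are stationary. For convex $f$ with a minimizer, the whole sequence converges. No Lipschitz condition is needed (Theorems 3.1 and 3.2).
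3. If $\psi(t)=mt^2/2$, $f$ is bounded below and $g$ is Lipschitz on the initial level set, the method has the standard rates of gradient descent without knowing $L$. It uses one gradient and, up to a logarithmic total overhead, three function values per iteration (Theorem 3.3).
4. With a fixed Armijo constant, no initial steplength computed from past data guarantees descent on all strictly convex quadratics (Theorem 4.2).

For comparison, Das Gupta, Freund, Sun and Taylor [6] obtain rates for the unmodified PRP method under strong convexity and exact line search. For the gradient method, Malitsky and Mishchenko [10] use convexity in place of a known Lipschitz constant. There the direction is automatically one of descent.

In §2 we state the algorithm and prove sufficient descent. Convergence and complexity are treated in §3, and the impossibility results in §4. In §5 we compare the method with that of [13] on one test function.

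**Notation.** The norm is Euclidean. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $p_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $f^*=\inf f$ and $\mathcal L(x)=\{z:f(z)\le f(x)\}$. We put $p_{-1}=0$.

## 2. New algorithm

We use the following assumptions. The second is needed only for rates.

**(H1)** $f\in\mathcal F_\psi$, where $\psi$ is known and $\psi(t)/t\to0$ as $t\downarrow0$.

**(H2)** $\psi(t)=mt^2/2$ with $m\ge0$, and $g$ is Lipschitz on $\mathcal L(x_0)$ with a constant $L>0$, which need not be known.

Define

$$\sigma_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad \gamma_k=1-\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\qquad\text{so that}\qquad \beta_k=\gamma_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{7}$$

Thus $\sigma_0=1$, and (4) reads $\sigma_k\ge c$. For any steplength with $g_{k+1}\ne0$, (2) gives

$$\sigma_{k+1}=1+\gamma_{k+1}v_k,\qquad v_k=\sigma_k-\frac{y_k^Td_k}{\|g_k\|^2}. \tag{8}$$

Fix $c\in[1/2,1)$. This loses nothing, since (4) gets stronger as $c$ grows. Put

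$$\theta=\frac{1-c}{3},\qquad \xi_k=\frac{\theta}{1+\sigma_k},\qquad \delta_k=1-\frac{\xi_k}{2\sigma_k}. \tag{9}$$

**Algorithm 1: PRP method with a function-value line search**

*Input:* $x_0$ with $g_0\neq0$, $c\in[1/2,1)$, any $s_0>0$, and $\psi$. For $k=0,1,\dots$:

1. Compute $d_k$ by (2) and (3), and $\delta_k$ by (9). If $k\ge1$, set
$$s_k=\frac{\alpha_{k-1}}{\max\{1/2,\;3|\beta_k|\}}. \tag{10}$$
2. Let $\alpha_k$ be the first $\alpha$ among $s_k,s_k/2,s_k/4,\dots$ such that
$$f(x_k+2\alpha d_k)\le f_k+2\delta_k\alpha\,g_k^Td_k-4\psi(2\alpha\|d_k\|). \tag{11}$$
3. Set $x_{k+1}=x_k+\alpha_kd_k$, and compute $f_{k+1}$ and $g_{k+1}$.

We omit a stopping test in the analysis. Note that the algorithm moves only halfway to the point it has tested. Condition (11) is equivalent to

$$D(x_k+2\alpha d_k,x_k)+4\psi(2\alpha\|d_k\|)\le\xi_k\alpha\|g_k\|^2. \tag{12}$$

Since $\alpha_k\le s_k$, the steps satisfy

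$$p_k=-\alpha_kg_k+b_kp_{k-1},\qquad |b_k|\le\tfrac13, \tag{13}$$

where $b_0=0$ and $b_k=\alpha_k\beta_k/\alpha_{k-1}$ for $k\geq1$.

**Lemma 2.1.** *Under (H1), if $g_k\ne0$ and $\sigma_k\ge c$, then Step 2 ends after finitely many trials.*

*Proof.* The left side of (12) is $o(\alpha)$ as $\alpha\downarrow0$, while $\xi_k\|g_k\|^2>0$. □

The next lemma is the main observation. Although $\|y_k\|$ cannot be controlled, the last two tests together control $y_k$ along $p_k$ and $p_{k-1}$. By (13), $g_k$ lies in the span of these vectors.

**Lemma 2.2.** *Let $f\in\mathcal F_\psi$, and suppose that iterations $0,\dots,k$ have been completed. Put $E_k=\xi_k\alpha_k\|g_k\|^2$ and $\psi_k=\psi(2\|p_k\|)$. Then*

$$3\psi_k\le E_k,\qquad D(x_{k+1},x_k)\le E_k/2,\qquad |y_k^Tp_k|\le E_k, \tag{14}$$

*and, if $k\ge1$,*

$$|y_k^Tp_{k-1}|\le E_{k-1}+E_k. \tag{15}$$

*Proof.* Let

$$e=D(x_k+2p_k,x_k),\qquad a=D(x_{k+1},x_k),\qquad D_k^\pm=D(x_{k+1}\pm p_k,x_{k+1}).$$

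All four numbers are at least $-\psi_k$ by (6), and $e\le E_k-4\psi_k$ by (12). Hence $3\psi_k\le E_k$. Direct expansion gives

$$e=2a+D_k^++D_k^-,\qquad y_k^Tp_k=a+D_k^-=e-a-D_k^+.$$

Therefore

$$2a\le E_k-2\psi_k,\qquad -2\psi_k\le y_k^Tp_k\le E_k-2\psi_k,\qquad D_k^\pm\le E_k-\psi_k.$$

This proves (14).

For every $z$ we have the identity

$$y_k^T(z-x_k)=D(z,x_k)+D(x_k,x_{k+1})-D(z,x_{k+1}).$$

Take $z=x_k\pm p_{k-1}$. The first two terms on the right are $D_{k-1}^\pm\le E_{k-1}-\psi_{k-1}$ and $D_k^-\le E_k-\psi_k$. Since $\|z-x_{k+1}\|\le2\max\{\|p_{k-1}\|,\|p_k\|\}$, we also have $-D(z,x_{k+1})\le\psi_{k-1}+\psi_k$. Adding these bounds proves (15). □

**Theorem 2.1.** *Under (H1), Algorithm 1 generates an infinite sequence, and for every $k\ge0$,*

$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|g_{k+1}\|\ge\tfrac23\|g_k\|,\qquad|\gamma_{k+1}|\le1, \tag{16}$$

$$f_k-f_{k+1}\ge\left(\sigma_k-\tfrac1{18}\right)\alpha_k\|g_k\|^2\ge\tfrac49\alpha_k\|g_k\|^2. \tag{17}$$

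*Proof.* We show by induction that $g_k\ne0$ and $\sigma_k\ge c$, and that for $k\ge1$ also $|\gamma_k|\le1$ and $\sigma_k\le\sigma_{k-1}+10/9$. This is true for $k=0$. Assume it for all indices up to $k$. Then iteration $k$ is completed by Lemma 2.1, and $\xi_j\le1/9$ for $j\le k$.

For $k\ge1$, (7) gives

$$|b_k|E_{k-1}=|\gamma_k|\,\xi_{k-1}\alpha_k\|g_k\|^2\le\xi_{k-1}\alpha_k\|g_k\|^2.$$

Multiply $\alpha_kg_k=b_kp_{k-1}-p_k$ by $y_k^T$ and apply Lemma 2.2. With $\xi_{-1}=0$, we obtain

$$|y_k^Tg_k|\le\tau\|g_k\|^2,\qquad \tau=\tfrac43\xi_k+\xi_{k-1}<\tfrac13.$$

Thus $g_{k+1}^Tg_k\ge(1-\tau)\|g_k\|^2$, and so $\|g_{k+1}\|\ge\frac23\|g_k\|>0$. By the Cauchy–Schwarz inequality,

$$0<\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}\le\frac{\|g_k\|^2}{g_{k+1}^Tg_k}\le\frac1{1-\tau}.$$

Hence $-\tau/(1-\tau)\le\gamma_{k+1}<1$, and in particular $|\gamma_{k+1}|\le1$.

By (14), $|v_k-\sigma_k|\le\xi_k$, so $0<v_k\le\sigma_k+1/9$. Now (8) gives

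$$1-\frac{\tau v_k}{1-\tau}\le\sigma_{k+1}\le\sigma_k+\frac{10}9.$$

To obtain $\sigma_{k+1}\ge c$, it suffices to show that $\tau(v_k+1-c)\le1-c$. We have

$$v_k+1-c\le\sigma_k+\tfrac{11}{18}\le1+\sigma_k.$$

If $k\ge1$, then $\sigma_{k-1}\ge1/2$ also gives

$$v_k+1-c\le\sigma_{k-1}+\tfrac{31}{18}\le\tfrac32(1+\sigma_{k-1}).$$

By (9), it follows that

$$\tau(v_k+1-c)\le\left(\tfrac43+\tfrac32\right)\theta\le1-c.$$

This completes the induction and proves (16).

Finally, $f_k-f_{k+1}=\sigma_k\alpha_k\|g_k\|^2-D(x_{k+1},x_k)$, so (17) follows from (14). □

**Remark 2.1.** The bound on $\|d_k\|/\|g_k\|$ used in [13] has no counterpart that is uniform over convex functions. Take

$$f(u,v)=\tfrac12(u+\ell v)^2+\tfrac12v^2-u,\qquad x_0=0.$$

The values on the first search line do not depend on $\ell$, so neither does $\alpha_0$. However, $g_1=(\alpha_0-1,\ell\alpha_0)$ and $\beta_1=\|g_1\|^2+\alpha_0-1$. Hence $\|d_1\|/\|g_1\|\to\infty$ as $\ell\to\infty$.

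## 3. Convergence analysis

Throughout this section, $\{x_k\}$ is generated by Algorithm 1. In place of a bound on $\|d_k\|/\|g_k\|$ we use (13), which gives

$$\sum_{k=K}^N\|p_k\|\le\frac12\|p_{K-1}\|+\frac32\sum_{k=K}^N\alpha_k\|g_k\|. \tag{18}$$

**Lemma 3.1.** *Under (H1), if $x_k\to\bar x$, then $g(\bar x)=0$.*

*Proof.* Suppose that $g(\bar x)\ne0$. Then $\beta_k\to0$, so $\{d_k\}$ and $\{\sigma_k\}$ are bounded, and $\xi_k\|g_k\|^2$ is bounded away from zero. Since $g$ is uniformly continuous on bounded sets, the left side of (12) is $o(\alpha)$ uniformly in $k$. Thus there is $\bar\alpha>0$ such that (12) holds for all $k$ and all $\alpha\in(0,\bar\alpha]$.

For large $k$ we have $s_k=2\alpha_{k-1}$, and so $\alpha_k\ge\min\{2\alpha_{k-1},\bar\alpha/2\}$. Hence $\inf_k\alpha_k>0$. Then (17) contradicts $f_k\to f(\bar x)$. □

The next lemma is a Fejér-type inequality, like those used for steepest descent in [2]. Its auxiliary points adapt those of the heavy-ball analysis in [7] to coefficients $b_k$ of varying size and sign.

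**Lemma 3.2.** *Let (H1) hold and let $f$ be convex. Suppose that $x\in\mathbb R^n$ and $K\ge0$ satisfy*

$$(2\sigma_k-1)\alpha_k\|g_k\|^2\le f_k-f(x)\qquad(k\ge K). \tag{19}$$

*Then, for all $N>K$,*

$$\|x_N-x\|^2+\frac34\sum_{k=K}^{N-1}\alpha_k\bigl(f_k-f(x)\bigr)\le\Bigl(\|x_K-x\|+\tfrac12\|p_{K-1}\|\Bigr)^2. \tag{20}$$

*Proof.* Put $w_N=0$ and $w_k=1+b_{k+1}w_{k+1}$ for $k<N$. By backward induction, $w_k\in[1/2,3/2]$ for $k<N$.

Let $u_k=x_k+w_kb_kp_{k-1}$. Then $u_N=x_N$ and $\|u_K-x_K\|\le\frac12\|p_{K-1}\|$. By (13),

$$u_{k+1}-u_k=w_k(p_k-b_kp_{k-1})=-w_k\alpha_kg_k,\qquad b_kg_k^Tp_{k-1}=(1-\sigma_k)\alpha_k\|g_k\|^2.$$

Using convexity and (19), we get

$$\begin{aligned}\|u_{k+1}-x\|^2-\|u_k-x\|^2&=-2w_k\alpha_kg_k^T(x_k-x)+w_k^2(2\sigma_k-1)\alpha_k^2\|g_k\|^2\\&\le-w_k(2-w_k)\,\alpha_k\bigl(f_k-f(x)\bigr).\end{aligned}$$

Here $w_k(2-w_k)\ge3/4$. Also $f_k\ge f(x)$, by (19) and $\sigma_k\ge1/2$. Summation gives (20). □

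**Theorem 3.1.** *Let $f\in C^1(\mathbb R^n)$ be convex, and run Algorithm 1 with $\psi=0$ or with any other $\psi$ allowed by (H1). Then $f_k\to f^*$. If $f$ has a minimizer, then $\{x_k\}$ converges to a minimizer, and every minimizer $x^*$ satisfies*

$$\sum_{k\ge0}\alpha_k(f_k-f^*)\le\tfrac43\|x_0-x^*\|^2. \tag{21}$$

*Proof.* Suppose that $f(x)<\lim f_k$ for some $x$. By (17), the left side of (19) is at most $2(f_k-f_{k+1})$, which tends to zero. So (19) holds for some $K$. By (20), $\{x_k\}$ is bounded and $\sum\alpha_k<\infty$. Then $\{g_k\}$ is bounded, and (18) shows that $\{x_k\}$ converges. Its limit is not a minimizer, contrary to Lemma 3.1. Hence $f_k\to f^*$.

Now let $x^*$ be a minimizer. By (12),

$$f_k-f^*\ge f_k-f(x_k+2p_k)\ge\left(2\sigma_k-\tfrac19\right)\alpha_k\|g_k\|^2. \tag{22}$$

Thus (20) holds for $x=x^*$ and every $K$. Taking $K=0$ proves (21) and shows that $\{x_k\}$ is bounded.

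By (21) and (22), $\sum\alpha_k^2\|g_k\|^2<\infty$, so (13) gives $p_k\to0$. Let $\bar x$ be an accumulation point, which is necessarily a minimizer. With $x=\bar x$, the right side of (20) can be made arbitrarily small by the choice of $K$. Hence $x_k\to\bar x$. □

**Theorem 3.2.** *Under (H1), every accumulation point of $\{x_k\}$ is stationary. In particular, $g_k\to0$ if $\mathcal L(x_0)$ is bounded.*

*Proof.* If $\psi(t)=0$ for some $t>0$, then $f$ is locally convex, hence convex, and Theorem 3.1 applies. So assume that $\psi(t)>0$ for all $t>0$.

Let $\bar x$ be an accumulation point. Then $f_k\downarrow f(\bar x)$, and (17) gives $\sum\alpha_k\|g_k\|^2<\infty$. By (14), $\psi_k\to0$, and therefore $p_k\to0$.

Suppose that $g(\bar x)\ne0$. Choose $R,\varepsilon>0$ such that $\|g\|\ge\varepsilon$ on the ball of radius $R$ about $\bar x$. Choose $K$ with

$$\|x_K-\bar x\|+\frac12\|p_{K-1}\|+\frac3{2\varepsilon}\sum_{k\ge K}\alpha_k\|g_k\|^2<R.$$

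By (18) and induction, all later iterates stay in this ball, and $\sum\|p_k\|<\infty$. Thus $x_k\to\bar x$, contrary to Lemma 3.1. □

To obtain rates, we show that the steplengths are at least of order $1/(L+m)$ on average. We allow the Lipschitz constant to improve along the run, which will be used in §5.

**Lemma 3.3.** *Let (H1) and (H2) hold. Let $L_0\ge L_1\ge\dots>0$, where $L_k$ is a Lipschitz constant of $g$ on $\mathcal L(x_k)$, and put $\Lambda_k=L_k+4m$. Then, for all $N\geq0$,*

$$\sum_{k=0}^N\Lambda_k\alpha_k\ge\frac{1-c}{153}\left(N-\log_2\frac{\max\{\Lambda_0,1/s_0\}}{\Lambda_N}\right). \tag{23}$$

*Proof.* If $g_k^Td<0$, then

$$D(x_k+td,x_k)\le\tfrac12L_kt^2\|d\|^2\qquad\text{for }0\le t\le\frac{2|g_k^Td|}{L_k\|d\|^2}. \tag{24}$$

Indeed, the inequality holds on the largest interval $[0,T]$ on which the ray stays in $\mathcal L(x_k)$, and $T>0$. If $T$ is finite, then $f(x_k+Td)=f_k$, which forces $T\ge2|g_k^Td|/(L_k\|d\|^2)$.

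Put

$$h_k=\Lambda_k\alpha_k,\quad r_k=\frac{\|d_k\|}{\|g_k\|},\quad R_k=\max\Bigl\{1,\frac{r_k}2\Bigr\},\quad\eta_k=\frac{\|y_k\|}{\|g_k\|},\quad\bar h=\frac{1-c}{144}.$$

If $\alpha\le\xi_k/(2\Lambda_kr_k^2)$, then (24) applies with $d=d_k$ and $t=2\alpha$. The left side of (12) is then at most $2\Lambda_k\alpha^2\|d_k\|^2$, so $\alpha$ is accepted. Since $\sigma_k\le r_k\le2R_k$, we obtain

$$h_k\ge\min\Bigl\{\Lambda_ks_k,\frac{\xi_k}{4r_k^2}\Bigr\}\ge\min\Bigl\{\Lambda_ks_k,\frac{\bar h}{R_k^3}\Bigr\}. \tag{25}$$

Next let $P_k=\Lambda_k\|p_k\|/\|g_k\|$ and $P_{-1}=0$. Then $\eta_k\le P_k$, and (13) and (16) give $P_k\le h_k+\frac12P_{k-1}$. Hence

$$\sum_{k=0}^N\eta_k\le2\sum_{k=0}^Nh_k. \tag{26}$$

From (2) and (3) we have $r_{k+1}\le1+\eta_kr_k$ and $|\beta_{k+1}|\le\eta_k(1+\eta_k)$. Consequently,

$$R_{k+1}\le\max\left\{1,\tfrac12(1+2\eta_k)R_k\right\},\qquad\frac{\alpha_k}{s_{k+1}}\le\tfrac12(1+2\eta_k)^3.$$

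Define $V_k=\max\{R_k^3,\bar h/h_k\}\ge1$. The last two bounds and (25) give

$$V_{k+1}\le\max\left\{1,\ \tfrac12(1+2\eta_k)^3\frac{\Lambda_k}{\Lambda_{k+1}}V_k\right\}.$$

We claim that

$$1\le\log_2\frac{\Lambda_kV_k}{\Lambda_{k+1}V_{k+1}}+9\eta_k+\frac{h_{k+1}}{\bar h}.$$

If $V_{k+1}>1$, this follows by taking logarithms, because $3\log_2(1+2\eta_k)\le9\eta_k$. If $V_{k+1}=1$, the logarithm is nonnegative and $h_{k+1}\ge\bar h$.

Summing over $k<N$ and using (26), we get

$$N\le\log_2\frac{\Lambda_0V_0}{\Lambda_N}+\Bigl(18+\frac{144}{1-c}\Bigr)\sum_{k=0}^Nh_k.$$

Finally, $18\le9/(1-c)$, and (25) with $R_0=1$ gives $\Lambda_0V_0\le\max\{\Lambda_0,1/s_0\}$. This proves (23). □

**Theorem 3.3.** *Let (H1) and (H2) hold, with $f^*>-\infty$. Put $\Lambda=L+4m$ and $N_0=\max\{0,-\log_2(\Lambda s_0)\}$, and let $N>N_0$.*

*(a) We have*
$$\min_{k\le N}\|g_k\|^2\le\frac{345\,\Lambda(f_0-f^*)}{(1-c)(N-N_0)}.$$

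*(b) If $f$ is convex and has a minimizer $x^*$, then*
$$f_N-f^*\le\frac{204\,\Lambda\|x_0-x^*\|^2}{(1-c)(N-N_0)}.$$

*(c) If $\|g\|^2\ge2\mu(f-f^*)$ on $\mathcal L(x_0)$ for some $\mu>0$, then*
$$f_{N+1}-f^*\le(f_0-f^*)\exp\Bigl(-\frac{(1-c)\mu(N-N_0)}{173\,\Lambda}\Bigr).$$

*(d) Suppose that $\|g_k\|\ge\varepsilon>0$ for $k\le N$, and put $M=(N+1)\sqrt{2L(f_0-f^*)}/\varepsilon$. The number of function values computed in iterations $0,\dots,N$ is at most*
$$3(N+1)+\max\Bigl\{0,\ \log_2\frac{144\Lambda s_0M^3}{1-c}\Bigr\}.$$

*Proof.* Lemma 3.3 with $L_k=L$ gives

$$\sum_{k=0}^N\alpha_k\ge\frac{(1-c)(N-N_0)}{153\Lambda}.$$

Part (a) follows by summing (17). Part (b) follows from (21), since $f_k$ decreases. In case (c), (17) gives $f_{k+1}-f^*\le(1-\frac89\mu\alpha_k)(f_k-f^*)$, and we use $1-t\le e^{-t}$.

For (d), apply (24) with $d=-g_k$ and $t=1/L$ to get $\|g_k\|^2\le2L(f_0-f^*)$. The bound $|\gamma_k|\le1$ says that $|\beta_k|$ is at most the Fletcher–Reeves parameter, the situation studied in [8]. It gives $q_k\le1/\|g_k\|+q_{k-1}$ for $q_k=\|d_k\|/\|g_k\|^2$. Thus $q_k\le(N+1)/\varepsilon$ and $R_k\le M$ for $k\le N$. Moreover,

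$$|\beta_k|\le L\alpha_{k-1}q_{k-1}\|g_k\|\le LM\alpha_{k-1}\qquad(1\le k\le N).$$

Hence $s_k\ge\min\{2\alpha_{k-1},1/(3LM)\}$. By (25) and induction, $\alpha_N\ge\min\{s_0,\bar h/(\Lambda M^3)\}$.

We now count as in [12]. If iteration $k$ halves the step $j_k$ times, it computes $j_k+2$ function values. Since $s_k\le2\alpha_{k-1}$, we have $\sum_{k\le N}j_k\le N+\log_2(s_0/\alpha_N)$. This proves (d). □

## 4. Discussion

Algorithm 1 uses a one-sided bound $\psi$ and an Armijo parameter $\delta_k$ that varies with $k$. We now show that such a bound is necessary, and that the usual test with a fixed parameter is not enough. Both proofs use the following consequence of (2) and (3):

$$g_1=\lambda g_0\quad\Longrightarrow\quad d_1=-\lambda^2g_0,\qquad g_1^Td_1=-\lambda^3\|g_0\|^2. \tag{27}$$

**Theorem 4.1.** *Let $n\ge1$ and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. The following statements about the PRP method are equivalent.*

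*(i) $\liminf_{t\downarrow0}\psi(t)/t=0$.*

*(ii) For every $c\in(0,1)$, some function-value line search, using points on the search line only, guarantees (4) for all $f\in\mathcal F_\psi$ and all $x_0$.*

*(iii) Some function-value line search, using points anywhere in $\mathbb R^n$, guarantees $g_1^Td_1\le0$ for all nonstationary $x_0$ and all $f\in\mathcal F_\psi\cap C^\infty$ with Lipschitz gradient and bounded level sets.*

*Proof.* Assume (i), and choose $t_j\downarrow0$ with $\psi(t_j)/t_j\to0$. We may assume $c\ge1/2$. In Step 2, try in turn those numbers $t_j/(2\|d_k\|)$ that do not exceed $s_k$. The search is finite, as in Lemma 2.1. Apart from this finiteness, the proofs of Lemma 2.2 and Theorem 2.1 use only (6), (12) and $\alpha_k\le s_k$. This proves (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then there are $\mu,t_0>0$ with $\psi(t)\ge\mu t$ for $0<t\le t_0$. Fix a unit vector $e$. Let $\chi$ be a smooth function with compact support in the open unit ball, such that $\chi(0)=0$ and $\nabla\chi(0)=e$. Put

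$$C=\max\|\nabla\chi\|,\qquad\varepsilon=\min\Bigl\{\frac{\mu}{4C},\frac{t_0}{8C}\Bigr\}.$$

Run any function-value line search on $f(x)=\frac12\|x\|^2$ from $x_0=\varepsilon e$. Then $g_1=(1-\alpha_0)g_0$. If $\alpha_0>1$, (27) already gives $g_1^Td_1>0$.

Otherwise, take a ball of radius $R>0$ about $x_1$ that contains neither $x_0$ nor any evaluated point other than $x_1$. Define

$$\tilde f(x)=f(x)-(2-\alpha_0)\,\varepsilon R\,\chi\Bigl(\frac{x-x_1}R\Bigr).$$

This function is smooth, with Lipschitz gradient and bounded level sets. The gradient of the added term has norm at most $2C\varepsilon$. So, with $t=\|z-x\|$, the quantity $D(z,x)$ for $\tilde f$ is at least $t^2/2-4C\varepsilon t$. This is nonnegative for $t\ge t_0$ and at least $-\mu t$ for $t\le t_0$. Hence $\tilde f\in\mathcal F_\psi$.

The search receives the same data from $f$ and $\tilde f$, so it returns the same $\alpha_0$. But $\nabla\tilde f(x_1)=-g_0$, and (27) gives an ascent direction. Thus (iii) fails. □

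In particular, taking $\psi(t)=t$ shows that no function-value line search works for all functions with a Lipschitz gradient whose constant is unknown.

The proof of the next theorem reveals a tridiagonal quadratic one row at a time, as in the classical lower complexity bounds [11].

**Theorem 4.2.** *Let $\delta,\rho\in(0,1)$ and $\kappa\in(0,1]$. There is a dimension $n$ with the following property. Let $s_k>0$ be given by any deterministic rule using only the points, function values and gradients $g_0,\dots,g_k$ obtained before the $k$th search. Let $t_k$ be the first $t$ among $s_k,\rho s_k,\rho^2s_k,\dots$ such that*

$$f(x_k+td_k)\le f_k+\delta t\,g_k^Td_k, \tag{28}$$

*and let $\alpha_k=\kappa t_k$. Then, for some strictly convex quadratic on $\mathbb R^n$, the PRP method started at $0$ produces a direction with $g_k^Td_k>0$.*

*Proof.* Fix $\omega\ne1$ with $2\kappa\rho(1-\delta)<\omega<2\kappa(1-\delta)$. For a quadratic with Hessian $A$ and a descent direction $d_k$, (28) means $t\,d_k^TAd_k\le2(1-\delta)|g_k^Td_k|$. Suppose that

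$$d_k^TAd_k=\frac{\omega|g_k^Td_k|}{\kappa\rho^js_k}\quad\text{for some integer }j\ge0. \tag{29}$$

Then $t_k=\rho^js_k$, and by (8),

$$\alpha_k=\frac{\omega\sigma_k\|g_k\|^2}{d_k^TAd_k},\qquad\sigma_{k+1}=1+(1-\omega)\gamma_{k+1}\sigma_k. \tag{30}$$

If $\omega>1$, take $n=1$ and $f(x)=\frac12ax^2-x$. The number $s_0$ does not depend on $a$, so we can choose $a$ to satisfy (29). Then $g_1=(1-\omega)g_0$, and (27) applies.

Let $\omega<1$. Choose $K\ge1$ with $(1-\omega)^K<\omega$, and let $n=K+1$. Denote the coordinate vectors by $e_0,\dots,e_K$, and put $U_k=\operatorname{span}\{e_0,\dots,e_k\}$ and $U_{-1}=\{0\}$. Take

$$f(x)=\tfrac12x^TAx-e_0^Tx,$$

where $A$ is symmetric tridiagonal with $A_{kk}=a_k$ and $A_{k-1,k}=\ell_k>0$. Let $A_k$ be its leading block with indices $0,\dots,k$.

By induction, $x_k\in U_{k-1}$ and $g_k,d_k\in U_k$. The point $x_k$ depends only on $A_{k-1}$, while $g_k$, $d_k$ and $s_k$ depend only on $A_{k-1}$ and $\ell_k$. Write

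$$g_k=\bar g_k+G_ke_k,\qquad\bar g_k\in U_{k-1}.$$

The $e_k$-component of $d_k$ is $-G_k$. Hence $G_0=-1$ and $G_k=-\ell_k\alpha_{k-1}G_{k-1}$, while $\bar g_k$ does not depend on $\ell_k$.

Given $\varepsilon\in(0,1)$, we choose the entries in the order $a_0,\ell_1,a_1,\dots,\ell_K,a_K$.

*Choice of $\ell_k$.* As $\ell_k\to\infty$, we have $|G_k|\to\infty$, while $g_k^Tg_{k-1}=\bar g_k^Tg_{k-1}$ stays fixed. Take $\ell_k$ so large that $|\gamma_k-1|\le\varepsilon$ and $\|\bar g_k\|\le\varepsilon|G_k|$. Then $\sigma_k>0$ by (30).

*Choice of $a_k$.* The number $d_k^TAd_k$ equals $a_kG_k^2$ plus a term independent of $a_k$. So (29) holds for an unbounded set of positive values of $a_k$. Take one for which $A_k$ is positive definite.

At the last stage we impose one more condition. As $a_K\to\infty$ through the admissible values, (30) gives

$$y_K=\alpha_KAd_K\longrightarrow-\omega\sigma_K\frac{\|g_K\|^2}{G_K}\,e_K.$$

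Take $a_K$ so large that $y_K$ is within $\varepsilon|G_K|$ of this limit.

Now let $\varepsilon\to0$. By (30), $\sigma_K\to S:=\sum_{i=0}^K(1-\omega)^i$, and $1-\omega S=(1-\omega)^{K+1}$. Furthermore,

$$\frac{g_K}{G_K}\to e_K,\qquad\frac{g_{K+1}}{G_K}\to(1-\omega S)e_K,\qquad\gamma_{K+1}\to-\frac{\omega S}{(1-\omega)^{K+1}}.$$

Since $S\ge1$, it follows that

$$\sigma_{K+1}\to1-\frac{\omega S^2}{(1-\omega)^K}<0.$$

For small $\varepsilon$, therefore, $d_{K+1}$ is an ascent direction. □

Theorem 4.2 covers the test (28) with the initial steplength (5) and any estimate of $L$ from past data. This includes the variant AN2 as implemented in [13]. The theorem also shows that shortening the accepted step by a fixed factor does not help.

## 5. An example

Consider the function QUARTC from [1], which is one of the test problems in [13]:

$$f(x)=\sum_{i=1}^n\bigl(x^{(i)}-1\bigr)^4.$$

**Proposition 5.1.** *For this function, Algorithm 1 with $\psi=0$ satisfies*

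$$f_{N+1}\le f_0\exp\Bigl(-\frac{(1-c)(N-N_0)}{260\sqrt n}\Bigr),\qquad N_0=\max\bigl\{0,-\log_2(12\sqrt{f_0}\,s_0)\bigr\}.$$

*In contrast, every infinite run of the method of [13], with a fixed valid Lipschitz constant in (5), satisfies $\liminf_k k^2f_k>0$.*

*Proof.* On the convex set $\mathcal L(x_k)$, the Hessian has norm at most $L_k=12\sqrt{f_k}$. By the power mean inequality,

$$\|g_k\|^2\ge\frac{16}{\sqrt n}f_k^{3/2}=\frac4{3\sqrt n}L_kf_k.$$

Put $X=\ln(f_0/f_{N+1})$. Then (17) gives $\sum_{k\le N}L_k\alpha_k\le\frac{27}{16}\sqrt n\,X$. Also $\log_2(L_0/L_N)\le X$. By Lemma 3.3,

$$N-N_0\le X+\frac{153}{1-c}\cdot\frac{27}{16}\sqrt n\,X\le\frac{260\sqrt n}{1-c}X.$$

For the method of [13], let $\Delta_k$ be the distance from $x_k$ to the minimizer. By Lemma 2.1 and Theorem 3.1 of that paper, (4) holds and $g_k\to0$. Thus $\|d_k\|\ge c\|g_k\|$ and $\Delta_k\to0$. By (5),

$$\|p_k\|\le\frac{1-c}{cL}\|g_k\|\le C\Delta_k^3$$

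for a constant $C$. Hence $\Delta_{k+1}\ge\Delta_k(1-C\Delta_k^2)$, which gives $\Delta_{k+1}^{-2}\le\Delta_k^{-2}+O(1)$. So $\Delta_k^{-2}=O(k)$, and the claim follows from $f_k\ge\Delta_k^4/n$. □

## 6. Conclusion

A line search can guarantee sufficient descent for the unmodified PRP method from function values alone, provided that it knows a one-sided bound (6) with $\liminf_{t\downarrow0}\psi(t)/t=0$. For deterministic searches on the classes $\mathcal F_\psi$, this condition is also necessary. In particular, convex functions require neither trial gradients nor a Lipschitz constant.

The results are theoretical. We have not optimized the constants or run numerical experiments. The steps of Algorithm 1 are conservative, and by (16) it does not terminate finitely on quadratics. How close to the exact step such a search can come while still guaranteeing descent remains open.

## References

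[1] Andrei, N., (2008), An unconstrained optimization test functions collection, Advanced Modeling and Optimization, 10, 147–161.

[2] Burachik, R., Graña Drummond, L.M., Iusem, A.N., Svaiter, B.F., (1995), Full convergence of the steepest descent method with inexact line searches, Optimization, 32, 137–146.

[3] Dai, Y.H., (1997), Analysis of conjugate gradient methods, Ph.D. thesis, Chinese Academy of Sciences.

[4] Dai, Y.H., (2002), Conjugate gradient methods with Armijo-type line searches, Acta Mathematicae Applicatae Sinica (English Series), 18, 123–130.

[5] Dai, Y.H., (2011), Convergence of conjugate gradient methods with constant stepsizes, Optimization Methods and Software, 26, 895–909.

[6] Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A., (2023), Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[7] Ghadimi, E., Feyzmahdavian, H.R., Johansson, M., (2015), Global convergence of the heavy-ball method for convex optimization, European Control Conference, 310–315.

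[8] Gilbert, J.C., Nocedal, J., (1992), Global convergence properties of conjugate gradient methods for optimization, SIAM Journal on Optimization, 2, 21–42.

[9] Grippo, L., Lucidi, S., (1997), A globally convergent version of the Polak–Ribière conjugate gradient method, Mathematical Programming, 78, 375–391.

[10] Malitsky, Y., Mishchenko, K., (2020), Adaptive gradient descent without descent, Proceedings of the 37th International Conference on Machine Learning, 6702–6712.

[11] Nesterov, Y., (2004), Introductory Lectures on Convex Optimization, Kluwer, Boston.

[12] Nesterov, Y., (2013), Gradient methods for minimizing composite functions, Mathematical Programming, 140, 125–161.

[13] Nosratipour, H., Amini, K., (2019), A descent PRP conjugate gradient method for unconstrained optimization, TWMS Journal of Applied and Engineering Mathematics, 9(3), 535–548.

[14] Polak, E., Ribière, G., (1969), Note sur la convergence de méthodes de directions conjuguées, Revue Française d'Informatique et de Recherche Opérationnelle, 3(16), 35–43.

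[15] Polyak, B.T., (1969), The conjugate gradient method in extremal problems, USSR Computational Mathematics and Mathematical Physics, 9, 94–112.

[16] Shi, Z.J., Shen, J., (2007), Convergence of the Polak–Ribière–Polyak conjugate gradient method, Nonlinear Analysis, 66, 1428–1441.

[17] Sun, J., Zhang, J., (2001), Global convergence of conjugate gradient methods without line search, Annals of Operations Research, 103, 161–173.

[18] Yu, G., Guan, L., Wei, Z., (2006), A globally convergent Polak–Ribière–Polyak conjugate gradient method with Armijo-type line search, Numerical Mathematics: A Journal of Chinese Universities (English Series), 15, 357–366.

[19] Zhang, L., Zhou, W., Li, D.H., (2006), A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, IMA Journal of Numerical Analysis, 26, 629–640.

[20] Zhou, W., (2013), A short note on the global convergence of the unmodified PRP method, Optimization Letters, 7, 1367–1372.
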